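# A Short Proof of the Regret Bounds for Parallel Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Bayes simple regret bounds of Kandasamy, Krishnamurthy, Schneider and Póczos for sequential, synchronous and asynchronous Thompson sampling. It covers both a fixed number of evaluations and a time budget, with no loss in the constants. The proof examines a single query and a single quantity, the expected posterior variance at the true maximiser. It avoids an unjustified rounding step in the original analysis, and it does not need the Lipschitz theorem later used to repair that step. The same argument shows that $M$ workers attain the sequential bound for $n$ evaluations after $n+M-1$ evaluations, without any initialisation.

## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of an expensive function by fitting a probabilistic model to noisy evaluations. When several workers are available, queries must be chosen while earlier ones are still running. Thompson sampling (TS) [2] handles this easily: each free worker is sent to the maximiser of a fresh posterior sample.

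Kandasamy et al. [1] analysed this procedure for Gaussian process (GP) priors. Their bound after $n$ evaluations is the sequential one, inflated by a factor $\sqrt{\xi_M}$ that accounts for pending feedback. From it they derived bounds under a time budget, which favour the asynchronous algorithm. The **main contributions** of this paper are as follows.

1. We prove their bound after $n$ evaluations from two short lemmas. One bounds the regret of a query by the posterior variance at the maximiser, and the other bounds that variance.
2. The same lemmas replace $\xi_M$ by a lag of $M-1$ evaluations. Hence the initialisation phase of [1] is unnecessary, as its authors conjectured.
3. We deduce the time bounds from one fourth moment estimate, which treats all their time distributions at once.

### Related Work

The analysis in [1] combines the posterior sampling identity and confidence bounds of Russo and Van Roy [3], the discretisation and information gain inequality of Srinivas et al. [4], and the variance ratio inequality of Desautels et al. [5]. We use these ideas too, and prove the forms we need.

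Takeno et al. [6] pointed out a gap in [1]: the information gain inequality is applied at grid points near the queries, although it is known only at the queries themselves. Their repair, written for sequential TS, is the simplest complete argument for continuous domains that we know of. It imports a Lipschitz theorem for the posterior standard deviation [7], stated for linear, squared exponential and Matérn kernels, and it changes the constants. The present proof is simpler than these in three respects.

1. **No rounding of queries.** We use one partition and represent each cell by the point where the confidence bound is *smallest*. The confidence bound then incurs no rounding error. This removes the sequence of grids in [1, 6], along with the Lipschitz theorem and the second moment bound for Gaussian maxima in [6].
2. **No cumulative regret.** We bound the regret of one completed query, so evaluations that finish out of order need no separate argument.
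3. **No concentration theory.** Markov's inequality replaces the Gaussian concentration, logarithmic Sobolev inequality and Herbst argument of [1].

Nava et al. [8] removed $\xi_M$ from the simple regret of *synchronous* TS. They compare the expected uncertainty at the start of a batch with that in the preceding batch, a device used earlier for confidence bound methods by Contal et al. [9]. Our Lemma 7 adapts that idea to arbitrary sets of queries. More recently, Sugiura et al. [10] obtained a bound independent of $M$ for a different criterion, the regret of the final posterior mean maximiser. Takeno and Iwazaki [11] avoided initialisation for a variance-inflated TS in the frequentist setting, at an additive cost in cumulative regret that is superlinear in $M$. We have not found our choice of cell representatives, or the lag $M-1$ for asynchronous TS, in earlier work.

## 2 Preliminaries

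Let $f\sim\mathcal{GP}(0,\kappa)$ on a compact set $\mathcal X\subset[0,1]^d$, and let $x_\star$ maximise $f$. The grid and constants of [1] presuppose this normalisation of the domain. Evaluating at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta>0$.

For a fixed finite list of points $A$, write $y_A$ for the observations there. Given $y_A$, the function $f$ is a GP whose mean and variance are [12]
$$
\mu_A(x)=k^\top(K+\eta^2I)^{-1}y_A,\qquad \sigma_A^2(x)=\kappa(x,x)-k^\top(K+\eta^2I)^{-1}k. \tag{1}
$$
Here $K$ is the Gram matrix of $A$ and $k=(\kappa(x,z))_{z\in A}$. The variance depends only on the locations in $A$.

The *Bayes simple regret* $\mathrm{BSR}(n)$ is the expectation of $f(x_\star)-\max_j f(x_j)$, where the maximum runs over the first $n$ evaluations to finish. The timed version $\mathrm{BSR}'(T)$ uses the evaluations finished by time $T$. If there are none, the regret is taken to be $\max f-\min f$. As in [1], evaluation times are independent of $f$, the noise and the algorithm's random draws.

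## 3 Thompson Sampling with Parallel Workers

Every query $x_j$ maximises a fresh sample $g_j$ from the posterior given the finished evaluations. The three algorithms differ only in when queries are issued.

**Sequential TS (seqTS):** There is one worker, so $M=1$.

**Asynchronous TS (asyTS):** Each of $M$ workers receives a new query as soon as it is free.

**Synchronous TS (synTS):** Queries are issued in batches of $M$, and a batch starts when the previous one has finished.

### 3.1 Theoretical Results

We state the results informally here. Appendices A and B contain the precise statements and all proofs.

**Information quantities:** The maximum information gain [4] is $\Psi_n=\sup_{|A|=n}I(f;y_A)$, where $I$ denotes mutual information. Lists may repeat points. By continuity, this does not change the supremum when $\mathcal X$ has no isolated points.

Following [1, 5], let $\xi_M\ge1$ be a constant such that, at every step,
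$$
I(f;y_B\mid y_A)\le\tfrac12\log\xi_M\qquad\text{whenever }|B|<M, \tag{2}
$$
where $A$ lists the finished queries and all locations are treated as fixed. One may take $\xi_1=1$.

**Theorem 1 (Regret after $n$ evaluations, informal).** *For all three algorithms,*
$$
\mathrm{BSR}(n)\lesssim\sqrt{\frac{\xi_M\Psi_n\log n}{n}},\qquad \mathrm{BSR}(n+M-1)\lesssim\sqrt{\frac{\Psi_n\log n}{n}}.
$$

The first inequality is Theorem 1 of [1]. The second does not require (2).

Now let the evaluation times be i.i.d. with mean $\theta$, and let $\theta_M$ be the expected maximum of $M$ of them. The nominal numbers of evaluations in time $T$ are
$$
n_{\rm seq}=T/\theta,\qquad n_{\rm syn}=MT/\theta_M,\qquad n_{\rm asy}=MT/\theta .
$$

| Distribution | $\theta$ | $\theta_M$ |
|---|---|---|
| Uniform on $(u,v)$ | $(u+v)/2$ | $(u+Mv)/(M+1)$ |
| Half-normal with scale $\zeta$ | $\zeta\sqrt{2/\pi}$ | $\asymp\zeta\sqrt{\log(2M)}$ |
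| Exponential with rate $\lambda$ | $1/\lambda$ | $\lambda^{-1}\sum_{i=1}^M i^{-1}$ |

*Table 1: Mean durations of an evaluation and of a batch for the distributions studied in [1].*

**Theorem 2 (Regret under a time budget, informal).** *Suppose the evaluation times have a finite fourth moment. Then $n_{\rm seq}\le n_{\rm syn}\le n_{\rm asy}$. For large $T$, an algorithm with nominal count $\bar n$ satisfies*
$$
\mathrm{BSR}'(T)\lesssim\sqrt{\frac{\Psi_{\lfloor\bar n\rfloor}\log\bar n}{\bar n}}.
$$

In [1] this is stated for the distributions in Table 1, assuming that an initialisation has made $\xi_M$ bounded.

## 4 Conclusion

Whenever a TS query is issued, it has the same conditional law as $x_\star$, however much feedback is pending. The variances at all queries can therefore be compared at the single point $x_\star$, where they decrease as data accumulate. This is why the order of completion does not matter. The argument does use independence of the evaluation times, and it does not cover times that depend on the query.

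## References

[1] K. Kandasamy, A. Krishnamurthy, J. Schneider, B. Póczos. Asynchronous parallel Bayesian optimisation via Thompson sampling. arXiv:1705.09236, 2017. Conference version: Parallelised Bayesian optimisation via Thompson sampling, *AISTATS*, 2018.

[2] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25, 1933.

[3] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39, 2014.

[4] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[5] T. Desautels, A. Krause, J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR* 15, 2014.

[6] S. Takeno, Y. Inatsu, M. Karasuyama, I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*, 2024. arXiv:2311.03760.

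[7] S. Kusakawa et al. Bayesian optimization for cascade-type multistage processes. *Neural Computation* 34, 2022.

[8] E. Nava, M. Mutný, A. Krause. Diversified sampling for batched Bayesian optimization with determinantal point processes. *AISTATS*, 2022. arXiv:2110.11665.

[9] E. Contal, D. Buffoni, A. Robicquet, N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *ECML PKDD*, 2013.

[10] S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470, 2026.

[11] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[12] C. E. Rasmussen, C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

# Appendix

## A Analysis for a Fixed Number of Evaluations

### A.1 Some Relevant Facts on GPs

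We make the regularity assumption of [1], except that we do not need stationarity.

**Assumption 3.** *The kernel is continuous with $\kappa(x,x)\le1$, and $f$ has differentiable sample paths. There are $a,b>0$ such that*
$$
\mathbb P\big(\sup_x|\partial_if(x)|>J\big)\le ae^{-(J/b)^2}\qquad\text{for all }J>0\text{ and }i\le d,
$$
*where $x$ ranges over the convex hull of $\mathcal X$.*

Put $\ell=dab\sqrt\pi$ and $L=\sum_i\sup_x|\partial_if(x)|$. The mean value theorem and integration of the tail bound give
$$
|f(x)-f(x')|\le L\|x-x'\|_\infty,\qquad \mathbb EL\le\ell/2. \tag{3}
$$
In particular $\max f-\min f\le L$ and $\mathbb E\|f\|_\infty<\infty$, so the expectations below exist.

The constants of [1] are
$$
C_1=\frac{\pi^2}{6}+\frac{\sqrt{2\pi}}{12}>1.8,\qquad C_2=\frac{2}{\log(1+\eta^{-2})},\qquad \beta_n=4(d+1)\log n+2d\log\ell .
$$
If the last expression is negative, the bound in [1] is undefined, and we set $\beta_n=0$.

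The next lemma is standard. Part (a) is from [4] and part (b) is from [5].

**Lemma 4.** *For fixed points $x,z_1,\dots,z_n$ and fixed lists $A,B$ with concatenation $A\cup B$:*

*(a)* $\displaystyle\sum_{k=1}^n\sigma^2_{(z_1,\dots,z_{k-1})}(z_k)\le C_2\Psi_n$;

*(b)* $\sigma^2_{A\cup B}(x)\le\sigma^2_A(x)\le e^{2I(f;y_B\mid y_A)}\,\sigma^2_{A\cup B}(x)$.

*Proof.* (a) Let $v_k\in[0,1]$ be the $k$th summand. Given the earlier observations, the $k$th is Gaussian with variance $v_k+\eta^2$. Given also $f$, its variance is $\eta^2$. The chain rule for mutual information and concavity of the logarithm give
$$
\Psi_n\ge\tfrac12\sum_k\log(1+\eta^{-2}v_k)\ge\tfrac12\log(1+\eta^{-2})\sum_kv_k .
$$

(b) If $\sigma_A(x)=0$, both variances vanish. Otherwise the formula for Gaussian entropy gives
$$
\tfrac12\log\big(\sigma^2_A(x)/\sigma^2_{A\cup B}(x)\big)=I(f(x);y_B\mid y_A).
$$
This lies between $0$ and $I(f;y_B\mid y_A)$, because $f(x)$ is a function of $f$. ∎

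### A.2 Notation & Set up

Throughout Appendix A we condition on all evaluation times, which fixes the schedule. Number the queries in order of dispatch. Let $D_j$ be the set of indices whose observations are available when $x_j$ is chosen. These sets are deterministic and increase with $j$. Since at most $M-1$ evaluations are pending,
$$
D_j\subset\{1,\dots,j-1\},\qquad |D_j|\ge j-M. \tag{4}
$$
For a set of indices $S$, let $\mu_S$ and $\sigma_S$ be given by (1) for the list $(x_i)_{i\in S}$. Ties among optimisers are broken by a fixed measurable rule, the same for $f$ as for its posterior samples.

Let the history $H_j$ consist of all earlier locations $x_1,\dots,x_{j-1}$ and the available observations $(y_i)_{i\in D_j}$. Given $f$, the law of $H_j$ factors into the Gaussian likelihoods of these observations and the selection rules for these locations. The rule for $x_i$ depends only on the data indexed by $D_i\subset D_j$, so it cancels in Bayes' formula.

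Thus, given $H_j$, the functions $f$ and $g_j$ are independent draws from the same GP, with mean $\mu_{D_j}$ and variance $\sigma_{D_j}^2$. This yields the posterior sampling identity of [3]: for every function $\varphi$ determined by $H_j$ with $\mathbb E\|\varphi\|_\infty<\infty$,
$$
\mathbb E\,\varphi(x_j)=\mathbb E\,\varphi(x_\star). \tag{5}
$$
Conditional independence gives $\mathbb Ef(x_j)=\mathbb E\mu_{D_j}(x_j)$. By (5), the expected regret of query $j$ is therefore
$$
r_j:=\mathbb E[f(x_\star)-f(x_j)]=\mathbb E[f(x_\star)-\mu_{D_j}(x_\star)]. \tag{6}
$$

### A.3 The Regret Bound

**Theorem 5.** *Under Assumption 3, the following hold for seqTS, synTS and asyTS, for every schedule and every $n\ge1$.*

*(i) If (2) holds, then* $\displaystyle \mathrm{BSR}(n)\le\frac{1.4}{n^2}+\sqrt{\frac{C_2\xi_M\beta_n\Psi_n}{n}}$.

*(ii) Without assuming (2),* $\displaystyle \mathrm{BSR}(n+M-1)\le\frac{1.4}{n^2}+\sqrt{\frac{C_2\beta_n\Psi_n}{n}}$.

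Part (i) is the formal theorem of [1, Appendix A.3], with $C_1/n$ improved to $1.4/n^2$. Taking $M=1$ gives the sequential corollary there.

*Proof.* We use two lemmas, proved in Sections A.3.1 and A.3.2.

**Lemma 6.** *For all $j,n\ge1$, we have* $r_j\le1.4/n^2+\sqrt{\beta_n\,\mathbb E\,\sigma^2_{D_j}(x_\star)}$.

**Lemma 7.** *For every fixed set $S$ of $n-1$ indices, we have* $\mathbb E\,\sigma_S^2(x_\star)\le C_2\Psi_n/n$.

Let $j$ be the largest index among the finished evaluations under consideration. It is fixed by the schedule, and the Bayes simple regret is at most $r_j$.

For (i), we have $j\ge n$. Take $S=\{1,\dots,n-1\}$. Lemma 4(b) and (2), with $B$ listing the pending queries, give
$$
\sigma^2_{D_j}\le\xi_M\,\sigma^2_{\{1,\dots,j-1\}}\le\xi_M\,\sigma_S^2 .
$$

For (ii), we have $j\ge n+M-1$. By (4), $D_j$ contains a set $S$ of size $n-1$, and $\sigma^2_{D_j}\le\sigma^2_S$.

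In each case, substitute into Lemma 6 and apply Lemma 7. ∎

#### A.3.1 Proof of Lemma 6

Let $\tau=\lfloor\ell n^2\rfloor$. If $\tau=0$, then (3) gives $r_j\le\ell/2<1/n^2$. Otherwise
$$
\ell n^2/2\le\tau\le\ell n^2,\qquad e^{-\beta_n/2}=n^{-2}(\ell n^2)^{-d}.
$$

Put $t=\sqrt{\beta_n}$ and $U=\mu_{D_j}+t\sigma_{D_j}$. Cover $[0,1]^d$ by $\tau^d$ closed cubes of side $1/\tau$. For each cube $c$ meeting $\mathcal X$, let $z_c$ **minimise $U$** on $c\cap\mathcal X$. These points exist by continuity and are determined by $H_j$.

Moving from $x_\star$ to the representative of its cube lowers $f$ by at most $L/\tau$ and does not raise $U$. Hence
$$
f(x_\star)-U(x_\star)\le\frac L\tau+\sum_c\big(f(z_c)-U(z_c)\big)^+ .
$$

Given $H_j$, the summand for $c$ is distributed as $\sigma_{D_j}(z_c)(Z-t)^+$, where $Z$ is standard normal. As $\sigma_{D_j}\le1$, its mean is at most $\mathbb E[Z\mathbf 1\{Z>t\}]=e^{-t^2/2}/\sqrt{2\pi}$. Therefore
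$$
\mathbb E[f(x_\star)-U(x_\star)]\le\frac{\ell}{2\tau}+\frac{\tau^de^{-\beta_n/2}}{\sqrt{2\pi}}\le\Big(1+\frac1{\sqrt{2\pi}}\Big)\frac1{n^2}\le\frac{1.4}{n^2}.
$$

By (6), $r_j=\mathbb E[f(x_\star)-U(x_\star)]+t\,\mathbb E\,\sigma_{D_j}(x_\star)$. Jensen's inequality applied to the last term finishes the proof. ∎

#### A.3.2 Proof of Lemma 7

List $S$ as $i_1<\dots<i_{n-1}$ and append any later index $i_n$. Let $S_k=\{i_1,\dots,i_{k-1}\}$.

The function $\sigma_{S_k}$ depends only on locations chosen before step $i_k$. It is thus determined by $H_{i_k}$, even if those evaluations are still running. Using in turn $S_k\subset S$, identity (5) and Lemma 4(a), we get
$$
n\,\mathbb E\,\sigma_S^2(x_\star)\le\sum_{k=1}^n\mathbb E\,\sigma^2_{S_k}(x_\star)=\mathbb E\sum_{k=1}^n\sigma^2_{S_k}(x_{i_k})\le C_2\Psi_n .
$$
Lemma 4 applies to the random locations because it holds for every fixed choice of them. ∎

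### A.4 On Initialisation

Theorem 5(ii) needs no initialisation, but it also tolerates one. Suppose the first $n_0$ queries form a fixed design, such as the uncertainty sampling design in [1, 5]. Then (5), (6) and Lemma 6 hold for $j>n_0$, and Lemma 7 holds for sets of indices exceeding $n_0$.

If $j\ge n_0+n+M-1$, then $D_j$ contains at least $n-1$ such indices by (4). So the right side of Theorem 5(ii) bounds $\mathrm{BSR}(n_0+n+M-1)$. This recovers the regret bound that [1] states for its initialised algorithms.

## B Analysis with Random Evaluation Times

We now let the durations of jobs be positive and i.i.d. across jobs and workers.

### B.1 The Mean Duration of a Batch

**Lemma 8.** *We have $\theta\le\theta_M\le M\theta$, and hence $n_{\rm seq}\le n_{\rm syn}\le n_{\rm asy}$. For the three distributions of Table 1, $\theta_M$ is as listed.*

*Proof.* A maximum of positive numbers lies between the first of them and their sum. This proves the inequalities.

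For the table, use $\theta_M=\int_0^\infty(1-F(s)^M)\,ds$, where $F$ is the distribution function. In the uniform case the integral is $u+(v-u)M/(M+1)$. In the exponential case, substituting $w=F(s)$ gives $\lambda^{-1}\int_0^1(1+w+\dots+w^{M-1})\,dw$.

In the half-normal case, scale to $\zeta=1$ and put $s_0=\sqrt{2\log M}$. The Gaussian tail satisfies
$$
\tfrac12e^{-(s+1)^2/2}\le1-F(s)\le e^{-s^2/2}\qquad(s\ge0).
$$
The upper estimate gives $\theta_M\le s_0+M\int_{s_0}^\infty e^{-s^2/2}\,ds\le s_0+\sqrt{\pi/2}$. If $s_0\ge1$, the lower estimate gives $1-F(s_0-1)\ge1/(2M)$, and so $\theta_M\ge(1-e^{-1/2})(s_0-1)$. Together with $\theta_M\ge\theta$, these show that $\theta_M\asymp\sqrt{\log(2M)}$. ∎

### B.2 Putting the Pieces Together

**Theorem 9.** *Suppose Assumption 3 holds and the evaluation times have a finite fourth moment. Fix $M$ and $\alpha>0$. Let $\bar n$ be $n_{\rm seq}$, $n_{\rm syn}$ or $n_{\rm asy}$, according to the algorithm. For all sufficiently large $T$ and every integer $1\le n\le\bar n/(1+\alpha)$,*
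$$
\mathrm{BSR}'(T)\le\frac{C_1}{n}+\sqrt{\frac{C_2\beta_n\Psi_n}{n}}.
$$

The formal theorem of [1, Appendix B.4] takes $n=\bar n/(1+\alpha)-M$, with $M=1$ for seqTS. It has $C_1+1$ in place of $C_1$ and an extra factor $\xi_M\ge1$ under the root. It therefore follows from Theorem 9, whichever way $n$ is rounded. Theorem 2 follows from Lemma 8 and the choice $\alpha=1$, $n=\lfloor\bar n/2\rfloor$, since $\Psi_n$ is nondecreasing.

*Proof.* Let a *round* mean one evaluation for seqTS and asyTS, and one batch for synTS. A given worker has i.i.d. round durations $W_1,W_2,\dots$ with mean $\vartheta\in\{\theta,\theta_M\}$, and $\bar n=MT/\vartheta$. Their fourth moment is finite, because a maximum of $M$ durations is at most their sum.

Put $k=\lceil T/((1+\alpha)\vartheta)\rceil+1$. Then $k=O(T)$ and $T-k\vartheta=\alpha T/(1+\alpha)-O(1)$. Expanding the fourth power gives
$$
\mathbb E\Big(\sum_{i\le k}(W_i-\vartheta)\Big)^4\le3k^2\,\mathbb E(W_1-\vartheta)^4 .
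$$

Let $\mathcal B$ be the event that some worker has not finished $k$ rounds by time $T$. For large $T$, Markov's inequality and a union bound give
$$
\mathbb P(\mathcal B)\le\frac{3Mk^2\,\mathbb E(W_1-\vartheta)^4}{(T-k\vartheta)^4}=O(T^{-2}).
$$

Outside $\mathcal B$, at least $Mk\ge n+M$ evaluations have finished, so Theorem 5(ii) applies conditionally on the schedule. On $\mathcal B$, the regret is at most $L$, which is independent of the schedule. Hence
$$
\mathrm{BSR}'(T)\le\frac{1.4}{n^2}+\sqrt{\frac{C_2\beta_n\Psi_n}{n}}+\frac\ell2\,\mathbb P(\mathcal B).
$$
Since $n\le\bar n=O(T)$, the last term is at most $0.4/n$ for large $T$, uniformly in $n$. The theorem follows from $C_1>1.8$. ∎

The same conclusion holds with a fixed initial design of size $n_0$: increase $k$ by $n_0$ and use Section A.4 in place of Theorem 5(ii).
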